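# Subadditive estimation of extreme Wang risk measures for heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme Wang distortion risk measure is subadditive when its distortion function is concave, but its usual extrapolated estimators are not subadditive functions of the sample. We ask whether this can be repaired, and at what cost. We consider $n$ independent positive observations with a Hall-type tail, whose index is below a known bound $\overline\gamma<1$, a distortion function satisfying an integrability condition, and a level $1-p_n$ with $np_n$ bounded. We prove that a consistent subadditive estimator exists if and only if $\log(1/p_n)/\log n\to1$. The estimator is explicit and also covers the Value-at-Risk. We then find the smallest logarithmic error that a subadditive estimator can guarantee with probability tending to 1, with an exact constant that is local in the tail index. For $p_n=1/n$ this error has order $\log\log n/\log n$, whereas unconstrained estimators converge polynomially fast. For $p_n=n^{-a}$ with $a>1$, every uniformly consistent estimator penalizes diversification by a fixed factor along a suitable sequence of portfolios.

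**AMS Subject Classifications:** 62G32, 62C20, 62G20, 91G70.

**Keywords:** convex order, distortion risk measure, extreme-value statistics, minimax error, subadditivity.

## 1 Introduction

A central requirement on a capital rule is that merging two portfolios should not increase the total capital they need. This is the subadditivity axiom of Artzner *et al.* (1999), and it is the usual reason for preferring the Tail Value-at-Risk (TVaR) to the Value-at-Risk (VaR). Both are distortion risk measures (DRMs) in the sense of Wang (1996). El Methni and Stupfler (2017) defined extreme versions of all Wang DRMs and observed that their construction preserves coherence. They then estimated these measures beyond the range of the data by the extrapolation method of Weissman (1978).

The capital actually held is, however, the output of the estimator. A firm benefits from subadditivity only if the *estimator* is subadditive as a function of the observed losses. It is therefore natural to ask whether subadditivity can be preserved by the extrapolation step as well.

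The closest earlier work is that of Aichele *et al.* (2025), to whom we owe the idea of imposing the axioms on estimators; see also Kania (2026). They represent law-invariant coherent estimators as suprema of L-statistics, and they show that a TVaR estimator based on a generalized Pareto fit can violate subadditivity. Fully coherent estimators never exceed the sample maximum, so they cannot extrapolate. The Pareto-type L-statistics examined by Aichele *et al.* (2026) use a tail index fixed in advance. Deo and Murthy (2020) bring extrapolation into TVaR optimization through the Hill estimator, without asking the result to be subadditive. Lower bounds for heavy-tailed inference, such as those of Hall and Welsh (1984), Drees (2001) and Novak (2014), concern unconstrained estimators. To our knowledge, neither a consistent subadditive estimator beyond the sample, with unknown tail index, nor an obstruction to its existence has been given.

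We provide both, for Hall-type distributions with finite mean and at levels $1-p_n$ with $np_n$ bounded. The construction estimates the tail index from the ratio of a tail average to the mean of the *whole* sample. This looks like a poor choice, because the body of the distribution creates a bias of order $1/\log n$. Our lower bound shows that no subadditive estimator does better in the worst case, even in the constant. That constant is half the range of the logarithm of the mean over the model, when the leading term of the tail is held fixed. It does not depend on the distortion function.

The paper is organized as follows. Section 2 introduces the risk measures and the constraint. Section 3 contains the estimator, the range of levels it can reach, and its optimality. Section 4 evaluates the constants in examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

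## 2 Wang risk measures and subadditive estimators

Let $X$ be a positive random variable with quantile function $q$, and write $Q_X(s)=q(1-s)$ for $s\in(0,1)$. A distortion function is a nondecreasing, right-continuous map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. We use the extreme Wang DRM of El Methni and Stupfler (2017) in its quantile form:

$$R_{g,\delta}(X)=\int_0^1Q_X((1-\delta)s)\,dg(s).$$

The choice $g(s)=s$ gives the TVaR, and $g(s)=\mathbb I\{s=1\}$ gives the VaR. The measure $R_{g,\delta}$ is coherent when $g$ is concave, but we do not assume concavity. Set

$$I(t)=\int_0^1s^{-t}dg(s),\qquad J(t)=(1-t)I(t).$$

The following two conditions are assumed throughout the paper.

**Condition $\mathcal G$:** a number $\overline\gamma\in(0,1)$ is fixed, and $I(t)<\infty$ for some $t>\overline\gamma$.

**Condition $\mathcal L$:** the level is $\delta_n=1-p_n\in(0,1)$, and $np_n$ is bounded.

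For the VaR and the TVaR, condition $\mathcal G$ holds with any $\overline\gamma<1$. In general it makes $\log I$ and $\log J$ Lipschitz on $[0,\overline\gamma]$. Condition $\mathcal L$ places the level at or beyond the edge of the sample. We abbreviate $R_{g,\delta_n}$ to $R_n$.

An estimator is a Borel map $T_n:(0,\infty)^n\to\mathbb R$. It is **subadditive** if

$$T_n(\mathbf x+\mathbf y)\le T_n(\mathbf x)+T_n(\mathbf y)\quad\text{for all }\mathbf x,\mathbf y\in(0,\infty)^n.$$

Given independent copies $X_1,\dots,X_n$ of $X$, its error is

$$\mathcal E_n(T_n,X)=\left|\log\frac{T_n(X_1,\dots,X_n)}{R_n(X)}\right|,$$

read as $+\infty$ if $T_n\le0$. The sequence $(T_n)$ is consistent at $X$ if this error tends to 0 in probability.

One cannot ask for all the coherence axioms. A monotone, translation equivariant and positively homogeneous estimator is at most $\max_iX_i$. For a heavy-tailed $X$, the ratio $\max_iX_i/Q_X(1/n)$ has a Fréchet limit, which charges every neighborhood of 0. Meanwhile $R_n(X)/Q_X(1/n)$ stays bounded away from 0, so such an estimator is inconsistent. Our lower bounds assume subadditivity only, and require neither homogeneity nor symmetry in the observations.

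## 3 Framework

### 3.1 The model

For $\gamma\in(0,\overline\gamma)$, $\rho<0$ and $K>0$, let $\mathcal H(\gamma,\rho,K)$ be the class of positive random variables $X$ such that, for some $c>0$,

$$\forall s\in(0,1),\qquad\left|\frac{Q_X(s)}{cs^{-\gamma}}-1\right|\le Ks^{-\rho}.\tag{1}$$

This is the quantile version of the classes of Hall and Welsh (1984), and it is invariant under scaling. A positive variable satisfying the usual second-order condition $\mathcal C_2(\gamma,\rho',A)$ with $\rho'<\rho$ (see de Haan and Ferreira, 2006) belongs to it for $K$ large enough. We write $\mathcal H([\gamma_1,\gamma_2],\rho,K)$ for the union over $\gamma\in[\gamma_1,\gamma_2]$, and $\mathcal H$ for the union over all values of $(\gamma,\rho,K)$.

One feature of the body of the distribution will matter:

$$b(X)=\log\frac{(1-\gamma)\,\mathbb E(X)}{c}.$$

It compares the mean of $X$ with that of the Pareto distribution having the same leading tail term.

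As a benchmark, consider the extrapolated AE estimator of El Methni and Stupfler (2017), computed with the Hill estimator from $k\asymp n^{-2\rho/(1-2\rho)}$ order statistics. By (1), the logarithms of these order statistics are within $\mathrm O_{\mathbb P}(k^{-1/2})$ of those of a Pareto sample. Its error is therefore

$$\mathrm O_{\mathbb P}\big(n^{\rho/(1-2\rho)}\log(1/p_n)\big),\tag{2}$$

uniformly over $\mathcal H([\gamma_1,\gamma_2],\rho,K)$. In particular, it is consistent at every level $1-n^{-a}$.

### 3.2 Estimation using a subadditive extrapolation

Let $M_j$ be the average of the $j$ largest observations, so that $M_n$ is the sample mean. Choose $b_0\in\mathbb R$ and an integer $k$ with $np_n<k<n$, and put

$$\ell_n=\log\frac nk,\qquad D_n=\log\frac{k}{np_n},\qquad\widehat\gamma_n=\frac{b_0+\log(M_k/M_n)}{\ell_n}.\tag{3}$$

For a Pareto distribution, the population version of $M_k/M_n$ is exactly $(n/k)^\gamma$, which motivates $\widehat\gamma_n$. Tail index estimators built from such a logarithmic growth rate go back to de Haan and Resnick (1980); see also Meerschaert and Scheffler (1998).

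The associated Weissman-type estimator of $R_n(X)$ is $M_kJ(\widehat\gamma_n)e^{\widehat\gamma_nD_n}$. For the TVaR it equals

$$M_k\left(\frac{e^{b_0}M_k}{M_n}\right)^{D_n/\ell_n}.$$

This is a convex, homogeneous function of $(M_k,M_n)$, increasing in $M_k$. Since $M_k$ is subadditive and $M_n$ is additive, it is subadditive. To handle an arbitrary $g$, we weight the tangent planes of this function by $J$ and define

$$\widehat R_n^S=\max_{0\le t\le\overline\gamma}\ J(t)\,e^{tD_n}\left[M_k+\frac{D_n}{\ell_n}\left(M_k-e^{t\ell_n-b_0}M_n\right)\right].\tag{4}$$

**Theorem 1.**

1. *The estimator $\widehat R_n^S$ is subadditive and positively homogeneous on $\mathbb R^n$.*

2. *Let $[\gamma_1,\gamma_2]\subset(0,\overline\gamma)$, and let $\kappa\in(0,1/2]$ satisfy $\kappa<1-\gamma_2$. If $k\to\infty$ and $\log k=\mathrm o(\log n)$, then, uniformly over $X\in\mathcal H([\gamma_1,\gamma_2],\rho,K)$,*

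$$\log\frac{\widehat R_n^S}{R_n(X)}=\frac{D_n}{\log n}\big(b_0-b(X)+\mathrm o_{\mathbb P}(1)\big)+\mathrm O_{\mathbb P}(k^{-\kappa}).$$

In particular, if $\log(1/p_n)/\log n\to a\in[1,\infty)$, then

$$\frac{\widehat R_n^S}{R_n(X)}\xrightarrow{\ \mathbb P\ }\exp\big((a-1)(b_0-b(X))\big).\tag{5}$$

The estimator is thus consistent when, for instance, $p_n=1/(n\log^{10}n)$, although the sample maximum is then negligible compared with the target. At every polynomial level it is correct up to a constant factor. These statements also hold for the VaR, which is not itself subadditive.

### 3.3 How far a subadditive estimator can extrapolate

The restriction to $a=1$ for consistency in (5) applies to every subadditive estimator.

**Theorem 2.** *There is a sequence of subadditive estimators that is consistent at every $X\in\mathcal H$ if and only if*

$$\frac{\log(1/p_n)}{\log n}\to1.\tag{6}$$

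*More precisely, there is a family $(X_\theta)\subset\mathcal H$, indexed by an open square of $\mathbb R^2$ and with exactly Pareto tails beyond $x=3$, having the following property. If (6) fails and each $T_n$ is subadditive, then for Lebesgue-almost every $\theta$, the sequence $(T_n)$ is inconsistent at some positive integer multiple of $X_\theta$.*

For positively homogeneous estimators, the failure occurs at $X_\theta$ itself. The result concerns fixed distributions and involves no uniformity requirement. The family cannot be replaced by the Pareto distributions: they all have $b(X)=0$, so (5) with $b_0=0$ gives consistency on them for every $a$.

The idea of the proof is as follows. Take two variables $W$ and $V$ with the same tail index, such that $W$ is an average of dependent copies of $V$ and the high quantiles of $V$ are $\lambda>1$ times those of $W$. Now lower the tail index of $V$ by about $\log\lambda/\log n$. The averaging relation can be maintained over the range visible in a sample. Beyond that range, the quantiles of the modified $V$ fall below those of $W$. An accurate estimator must then charge the average more than its components.

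### 3.4 The minimax error of subadditive estimators

Since $Q_X$ is positive and nonincreasing, (1) gives $Q_-\le Q_X/c\le Q_+$, where

$$Q_-(s)=s^{-\gamma}(1-Ks^{-\rho})_+,\qquad Q_+(s)=\min_{0<u\le s}u^{-\gamma}(1+Ku^{-\rho}).$$

Put

$$\mu_\pm=\int_0^1Q_\pm(s)\,ds,\qquad\Delta=\frac12\log\frac{\mu_+}{\mu_-}>0.$$

When $K\le1$ and $K(|\rho|-\gamma)\le\gamma$, the positive part and the minimum play no role, and

$$\Delta=\operatorname{artanh}\left(\frac{K(1-\gamma)}{1-\gamma-\rho}\right).\tag{7}$$

Finally, set

$$\omega=\max\left(2,\frac1{1-\gamma}\right),\qquad v_n=\frac{\log(1/(np_n))+\omega\log\log n}{\log n},$$

and write $\mathcal H_\varepsilon=\mathcal H([\gamma-\varepsilon,\gamma+\varepsilon],\rho,K)$ for $0<\varepsilon<\min(\gamma,\overline\gamma-\gamma)$.

**Theorem 3.** *Fix $\gamma\in(0,\overline\gamma)$, $\rho<0$ and $K>0$.*

1. *If $C>\Delta$, one can choose $\varepsilon$, $b_0$ and $k=k(n)$ so that*
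$$\sup_{X\in\mathcal H_\varepsilon}\mathbb P\big(\mathcal E_n(\widehat R_n^S,X)>Cv_n\big)\to0.$$

2. *If $0<C<\Delta$, there is an integer $m$ such that, for every $\varepsilon$ and every sequence $(T_n)$ of subadditive estimators,*
$$\liminf_{n\to\infty}\ \sup_{X\in\mathcal H_\varepsilon}\mathbb P\big(\mathcal E_n(T_n,X)>Cv_n\big)\ge\frac1{m+1}.$$

In this sense the local minimax error is exactly $\Delta v_n$, however fast $p_n$ tends to 0. Over a fixed compact interval of tail indices with nonempty interior, Theorems 1 and 3 show that the optimal order is still $v_n$. At the edge of the sample, that is, when $np_n$ has a positive limit, the local minimax error is asymptotically

$$\Delta\,\max\left(2,\frac1{1-\gamma}\right)\frac{\log\log n}{\log n}.$$

This should be compared with the polynomial rate (2). The change of regime at $\gamma=1/2$ occurs where the summands of $M_k$ cease to have a finite variance.

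The same construction shows what happens if one keeps accuracy and gives up subadditivity.

**Corollary 1.** *Let $p_n=n^{-a}$ with $a>1$, and let $0<C<\Delta$. There is an integer $m$ and, for each large $n$, a positive random vector in $\mathbb R^m$ with identically distributed components, such that the following holds. Let $\mathbf Y^{(1)},\dots,\mathbf Y^{(m)}$ be the componentwise samples formed from $n$ independent copies of this vector. Then every sequence $(T_n)$ that is consistent uniformly over some $\mathcal H_\varepsilon$ satisfies*

$$\mathbb P\left(T_n\Big(\sum_{j=1}^m\mathbf Y^{(j)}\Big)>e^{2C(a-1)}\sum_{j=1}^mT_n(\mathbf Y^{(j)})\right)\to1.$$

By (2), this applies to the extrapolated AE estimator. When $g$ is concave, the true risk of the sum is at most the sum of the true risks, so the penalty is entirely due to estimation.

## 4 Illustration

The figures below are exact limits, rounded; they do not come from simulations. Take $\gamma=1/4$ and $p_n=n^{-2}$, which is well outside the range (6).

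For the Fréchet distribution, $e^{b(X)}=\Gamma(2-\gamma)$. For the Burr distribution with $\rho=-1$, $e^{b(X)}=\Gamma(2-\gamma)\Gamma(1+\gamma)$. With $b_0=0$, the limits in (5) are $1.088$ and $1.200$ respectively, for every $g$ satisfying condition $\mathcal G$ with $\overline\gamma>1/4$.

Consider now the class with $\rho=-1$ and $K=1/4$. Formula (7) gives $e^{2\Delta}=31/25$. Locally in $\gamma$, the best multiplicative accuracy available to a subadditive estimator is $\sqrt{31/25}\approx1.114$. A uniformly consistent estimator removes this error, but on suitable portfolios it charges a diversification penalty exceeding any prescribed figure below 24%.

## 5 Discussion

In the model $\mathcal H$, subadditivity is compatible with consistent extrapolation exactly up to $p_n=n^{-1-\mathrm o(1)}$, and it replaces polynomial rates by logarithmic ones. In exchange, the map $w\mapsto\widehat R_n^S(\sum_jw_j\mathbf x^{(j)})$ is convex for every data set. Minimizing the extrapolated risk over portfolio weights is then a convex problem, even though the tail index is re-estimated for each portfolio.

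Three limitations should be noted. First, we study rules that compute the capital of a position from that position's own sample. A procedure using the joint data of a fixed list of assets, for example through one shared tail index estimate, is not covered by the lower bounds. Second, the constant in Theorem 3 refers to error probabilities tending to 0, and we do not identify the constant at a fixed confidence level. Third, the tuning that attains this constant depends on $(\gamma,\rho,K)$, although consistency does not require these to be known. Data-driven tuning and finite-sample performance remain to be studied.

## Appendix

We first collect the notation used for the lower bounds.

The stop-loss transform of a positive variable $Z$ is $\pi_Z(x)=\mathbb E(Z-x)_+$. Any convex function on $[0,\infty)$ that has slope $-1$ on $[0,x_*]$ and tends to 0 at infinity is the stop-loss transform of a variable with values in $[x_*,\infty)$. The law of that variable is the second derivative of the function.

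Fix a smooth nondecreasing function $\chi$ equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$, and set $\psi(x)=\chi(x)\log x$. Suppose that, on a half-line, $\pi$ is positive and $C^2$ with $\pi''>0$ and $\pi+x|\pi'|=\mathrm O(x^2\pi'')$, and that $x|f'|+x^2|f''|\le\eta\le1$. The product rule then gives, uniformly on that half-line,

$$(\pi e^f)''=\pi''e^f(1+\mathrm O(\eta)).\tag{8}$$

For $h\in(0,1/2]$, let $\xi$ be a variable independent of everything else, with density

$$u\mapsto\frac{(h-|u-1|)_+}{\Lambda_hu^2},\qquad\Lambda_h=-\log(1-h^2).$$

A pair $(W,V)$ is called **admissible**, with parameters $\alpha>1/\overline\gamma$ and $\lambda>1$, if:

- (P1) for some $x_*\in(0,1)$, both variables take values in $[x_*,\infty)$, and their laws dominate a positive multiple of $x^{-\alpha-1}dx$ on that half-line;
- (P2) $\mathbb E(W)=\mathbb E(V)$ and $\pi_W\le\pi_V$;
- (P3) on $[1,\infty)$, $\pi_W$ is $C^2$ and $\pi_V=\lambda^\alpha\pi_W$; moreover, for some $c>0$, $\mathbb P(W>x)=(x/c)^{-\alpha}$ for all $x\ge2$.

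### Proofs of the main results

**Proof of Theorem 1.** The statistic $M_k$ is the maximum of the averages over subsets of size $k$, and $M_n$ is linear. In (4), the coefficient of $M_k$ is positive for every $t$. Hence $\widehat R_n^S$ is a finite-valued supremum of linear forms, which proves the first statement.

All the estimates that follow are uniform over the class. By (1),

$$\frac nk\int_0^{k/n}Q_X(s)\,ds=\frac{c\,e^{\gamma\ell_n}}{1-\gamma}\big(1+\mathrm O((k/n)^{-\rho})\big),\qquad R_n(X)=\frac{c\,e^{\gamma(\ell_n+D_n)}}{1-\gamma}J(\gamma)\big(1+\mathrm O(p_n^{-\rho})\big).$$

Both remainders are $\mathrm o(1/\log n)$. Moreover $b(X)$ is bounded, because $\mu_-\le\mathbb E(X)/c\le\mu_+$ and $\mu_\pm$ are positive continuous functions of $\gamma$. Lemma 2, applied to $M_k$ and to $M_n$, gives

$$e_n:=\log\frac{(1-\gamma)M_k}{c\,e^{\gamma\ell_n}}=\mathrm O_{\mathbb P}(k^{-\kappa})+\mathrm o(1/\log n),\qquad\log\frac{M_n}{\mathbb E(X)}=\mathrm O_{\mathbb P}(n^{-\kappa}).$$

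Consequently

$$\ell_n(\widehat\gamma_n-\gamma)=b_0-b(X)+\mathrm o_{\mathbb P}(1).$$

Since $D_n\to\infty$, Lemma 1 applies with probability tending to 1. Using it and the Lipschitz property of $\log J$, we get

$$\log\frac{\widehat R_n^S}{R_n(X)}=e_n+(\widehat\gamma_n-\gamma)D_n+\mathrm O_{\mathbb P}(1/\ell_n).$$

The result follows from $\ell_n\sim\log n$ and $D_n\to\infty$. ∎

**Proof of Theorem 2.** If (6) holds, apply Theorem 1 with $k=\lceil\log n\rceil$.

For the converse, we first construct the family. Fix $\alpha_0>1/\overline\gamma$, and let $\pi_0$ be the stop-loss transform of the law with survival function $(4x)^{-\alpha_0}$ on $[1/4,\infty)$. Put

$$\pi_\theta(x)=\pi_0(x)\exp\big(\theta_1\chi(2x)-\theta_2\psi(x)\big),\qquad\theta\in(0,\iota)^2.$$

This function equals $\pi_0$ on $[0,1/2]$. By (8), if $\iota$ is small, it is the stop-loss transform of a variable $Z_\theta\ge1/4$ whose density is of exact order $x^{-\alpha_0-\theta_2-1}$. The tail of $Z_\theta$ is exactly Pareto beyond 2. Take $h=1/2$ and $X_\theta=\xi Z_\theta$. The tail of $X_\theta$ is exactly Pareto beyond 3, so $X_\theta\in\mathcal H$.

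Suppose that (6) fails. By condition $\mathcal L$, there is $a>1$ such that $\log(1/p_n)\ge a\log n$ along a subsequence, to which we restrict attention. Let $E_0$ be the Borel set of those $\theta$ for which $(T_n)$ is consistent at $jX_\theta$ for every integer $j\ge1$. Assume that $E_0$ has positive measure. We reach a contradiction by an averaging argument in the spirit of Le Cam's (1953) treatment of superefficiency.

By Egorov's theorem, there is a compact set $E\subset E_0$ of positive measure on which $\mathbb E[\min(1,\mathcal E_n(T_n,X_\theta))]\to0$ uniformly. Choose $\tau>0$ so small that $E\cap(E-(\tau,0))$ has positive measure, and define

$$\Phi_n(\theta)=\left(\theta_1+\tau,\ \theta_2+\frac{\tau(\alpha_0+\theta_2)}{\log n}\right).$$

These affine maps converge to the translation by $(\tau,0)$. Approximating $\mathbb I_E$ in $L^1$ by continuous functions shows that the measure of $E\cap\Phi_n^{-1}(E)$ has a positive limit. Hence some $\theta\in E$ satisfies $\Phi_n(\theta)\in E$ for infinitely many $n$, and we restrict attention to those $n$. By compactness, $\theta+(\tau,0)\in E$.

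The pair $W=Z_\theta$, $V=Z_{\theta+(\tau,0)}$ is admissible, with $\alpha=\alpha_0+\theta_2$ and $\lambda=e^{\tau/\alpha}$. Apply Lemma 4 with $k=1$. Then $d_n=0$ and $\eta_n=\tau\alpha/\log n$, so $V_n$ has the law of $Z_{\Phi_n(\theta)}$. Since $D_n\ge(a-1)\log n$, inequality (9) holds with the constant sequence $r_n=(a-1)(\log\lambda)/4$.

The first probability in (9) tends to 0 because $\theta\in E_0$. The second tends to 0 because $\Phi_n(\theta)\in E$. This contradiction shows that $E_0$ is negligible. ∎

**Proof of Theorem 3.** For the first statement, take $b_0=\log((1-\gamma)\sqrt{\mu_+\mu_-})$. By continuity of $\mu_\pm$ in $\gamma$, the quantity $\Delta_\varepsilon=\sup_{X\in\mathcal H_\varepsilon}|b_0-b(X)|$ satisfies $\limsup_{\varepsilon\to0}\Delta_\varepsilon\le\Delta$. We may therefore choose $\varepsilon$ and $\kappa$ such that

$$0<\kappa\le\tfrac12,\qquad\kappa<1-\gamma-\varepsilon,\qquad\frac{\Delta_\varepsilon}{\kappa\omega}<C.$$

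Let $k=\lceil(\log n)^{1/\kappa}\rceil$. Then $k^{-\kappa}\le1/\log n=\mathrm o(v_n)$. Since $\kappa\omega\le1$ and $\log(1/(np_n))$ is bounded below,

$$\frac{D_n}{\log n}\le\frac{v_n}{\kappa\omega}+\mathrm O\left(\frac1{\log n}\right).$$

Theorem 1 gives the conclusion.

For the second statement, take $(W,V)$ and $h$ from Lemma 5, and apply Lemma 4 with $k=(\log n)^\omega/\log\log n$. Then $D_n\to\infty$ and $D_n/\log n\sim v_n$. Since $\log\lambda>2C$, inequality (9) holds with $r_n=Cv_n$. By Lemma 5 and scale invariance, $m\xi W$ and $\xi V_n$ both belong to $\mathcal H_\varepsilon$ for large $n$. The larger of the two probabilities in (9) is at least $1/(m+1)-\mathrm o(1)$. ∎

**Proof of Corollary 1.** Take $(W,V)$ and $h$ from Lemma 5, and the vector given by Lemma 4(i) with $k=1$. Uniform consistency and the total variation statement in Lemma 4(i) give

$$\frac{T_n(\sum_j\mathbf Y^{(j)})}{mR_n(\xi W)}\xrightarrow{\ \mathbb P\ }1,\qquad\frac{T_n(\mathbf Y^{(j)})}{R_n(\xi V_n)}\xrightarrow{\ \mathbb P\ }1\quad(1\le j\le m).$$

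By Lemma 4(iii), $R_n(\xi W)/R_n(\xi V_n)\to\lambda^{a-1}>e^{2C(a-1)}$. ∎

### Preliminary results and their proofs

The first lemma compares (4) with the Weissman-type estimator that motivated it.

**Lemma 1.** *Let $H$ be a Lipschitz constant of $\log J$ on $[0,\overline\gamma]$. If the observations are positive, $\widehat\gamma_n\in[0,\overline\gamma]$ and $D_n\ge H$, then*

$$1\le\frac{\widehat R_n^S}{M_kJ(\widehat\gamma_n)e^{\widehat\gamma_nD_n}}\le e^{H/\ell_n}.$$

**Proof of Lemma 1.** The choice $t=\widehat\gamma_n$ gives the lower bound. For $t=\widehat\gamma_n+z/\ell_n$, the term in (4) divided by the denominator above equals

$$\frac{J(t)}{J(\widehat\gamma_n)}e^{zD_n/\ell_n}\left[1+\frac{D_n}{\ell_n}(1-e^z)\right]\le\exp\left(\frac{H|z|-D_n(e^z-1-z)}{\ell_n}\right).$$

It remains to use $e^z-1-z\ge\max(0,|z|-1)$. ∎

The second lemma controls tail averages without assuming a finite variance.

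**Lemma 2.** *Suppose that $Q_X(s)\le Bs^{-\gamma}$ on $(0,1)$. Let $\kappa\in(0,1/2]$ with $\kappa<1-\gamma$. For $1\le k\le n$,*

$$\mathbb E\left|M_k-\frac nk\int_0^{k/n}Q_X(s)\,ds\right|\le\frac{4B}{1-\kappa-\gamma}\left(\frac nk\right)^\gamma k^{-\kappa}.$$

**Proof of Lemma 2.** Let $N(x)$ be the number of observations exceeding $x$. It is binomial, with mean $\nu(x)\le n(x/B)^{-1/\gamma}$. The difference to be bounded is

$$\int_0^\infty\big[\min(1,N(x)/k)-\min(1,\nu(x)/k)\big]\,dx.$$

If $\nu\le2k$, the expected absolute value of the integrand is at most $\min(2\nu,\sqrt\nu)/k\le2\nu^{1-\kappa}/k$. If $\nu>2k$, it is at most $\mathbb P(N<k)\le4/\nu\le2/k$, by Chebyshev's inequality. In both cases it is at most $4k^{-\kappa}\min(1,\nu/k)^{1-\kappa}$. Substitute $x=B(n/k)^\gamma z$ and use

$$\int_0^\infty\min\big(1,z^{-(1-\kappa)/\gamma}\big)\,dz=\frac{1-\kappa}{1-\kappa-\gamma}.\qquad∎$$

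The third lemma turns a convex order relation into an exact average of finitely many variables. By Strassen (1965), convex order gives a conditional expectation, and Mao and Wang (2015) relate it to averages of a growing number of dependent copies. We need the number of copies to stay bounded, which a small smoothing makes possible. Tracking successive splittings through a potential is classical; see Chacon and Walsh (1976).

**Lemma 3.** *Let $W$ and $V$ take values in $[x_*,\infty)$, with $x_*>0$, and have the same finite mean. Suppose that, for some $\alpha>1$ and $B>0$, both laws dominate $B^{-1}x^{-\alpha-1}dx$ on $[x_*,\infty)$, and that*

$$0\le\pi_V(x)-\pi_W(x)\le Bx^{1-\alpha}\quad\text{for all }x>0.$$

*Then there are variables $Y_1,\dots,Y_m$, each distributed as $\xi V$, whose average is distributed as $\xi W$. The integer $m$ depends only on $(\alpha,B,h)$.*

**Proof of Lemma 3.** For a fixed $z>0$, the density of $\xi z$ at $x$ is

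$$\frac{(hz-|x-z|)_+}{\Lambda_hx^2}=\frac{((1+h)z-x)_++((1-h)z-x)_+-2(z-x)_+}{\Lambda_hx^2}.$$

Let $f$ and $\widetilde f$ be the densities of $\xi W$ and $\xi V$, and put $\sigma(x)=2(\pi_V(x)-\pi_W(x))/(\Lambda_hx^2)$. Integrating the identity above in $z$ gives

$$\widetilde f(x)-f(x)=\frac{1}{2(1+h)}\,\sigma\left(\frac x{1+h}\right)+\frac{1}{2(1-h)}\,\sigma\left(\frac x{1-h}\right)-\sigma(x).$$

The function $\sigma$ vanishes on $(0,x_*]$ and lies between 0 and $2Bx^{-\alpha-1}/\Lambda_h$. For $x\ge x_*$, both densities are at least $B^{-1}\mathbb E(\xi^\alpha\mathbb I\{\xi\le1\})x^{-\alpha-1}$. Hence $\sigma\le N\min(f,\widetilde f)$ for an integer $N$ depending only on $(\alpha,B,h)$.

Set $f_j=f+(j/N)(\widetilde f-f)$ for $0\le j\le N$. Given a variable $Y$ with density $f_j$, where $j<N$, define two children as follows. With conditional probability $\sigma(Y)/(Nf_j(Y))\le1$, they are $(1+h)Y$ and $(1-h)Y$, in uniformly random order. Otherwise both equal $Y$. Their average is $Y$, and by the previous display each has density $f_{j+1}$.

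Start from a variable with density $f$ and iterate $N$ times. The $m=2^N$ variables in the last generation have the required properties. ∎

The fourth lemma is the key to all the lower bounds. It also holds, with the same proof, along any subsequence of sample sizes.

**Lemma 4.** *Let $(W,V)$ be admissible, let $\gamma=1/\alpha$, and fix $h\in(0,1/2]$. Let $k=k(n)\ge1$ be real numbers such that $k=\mathrm o((\log n)^\omega)$ and $D_n\to\infty$, with $\ell_n$ and $D_n$ as in (3). Set $\eta_n=\alpha^2(\log\lambda)/\ell_n$.*

*There is a sequence $d_n=\mathrm O(\eta_n)$, identically 0 if $k=\mathrm o((\log n)^2)$, such that for large $n$,*

$$\pi_n=\pi_Ve^{-\eta_n\psi}-d_n(1-\chi)$$

*is the stop-loss transform of a variable $V_n\ge x_*$. Moreover $V_n\to V$ in distribution, and the following hold for some fixed integer $m$.*

*(i) There are identically distributed positive variables $Y_{1,n},\dots,Y_{m,n}$ whose sum is distributed as $m\xi W$. The total variation distance between an $n$-sample from $Y_{1,n}$ and an $n$-sample from $\xi V_n$ tends to 0.*

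*(ii) Let $s_0=\mathbb P(W>6)/2$. For $s\le s_0$ and large $n$, we have $Q_{\xi W}(s)=c_hs^{-\gamma}$ and $Q_{\xi V_n}(s)=c_{h,n}s^{-\gamma_n}$, where*

$$c_h=c\,(\mathbb E\xi^\alpha)^\gamma,\qquad c_{h,n}=\lambda c_h(1+\mathrm O(\eta_n)),\qquad\gamma_n=\frac1{\alpha+\eta_n}.$$

*(iii) We have $\log\big(R_n(\xi W)/R_n(\xi V_n)\big)\sim(\log\lambda)D_n/\log n$.*

*(iv) If each $T_n$ is subadditive and $0<2r_n<\log\big(R_n(\xi W)/R_n(\xi V_n)\big)$ for large $n$, then*

$$\mathbb P\big(\mathcal E_n(T_n,m\xi W)>r_n\big)+m\,\mathbb P\big(\mathcal E_n(T_n,\xi V_n)>r_n\big)\ge1-\mathrm o(1).\tag{9}$$

**Proof of Lemma 4.** Put $y_n=(n/k)^\gamma$, so that $y_n^{\eta_n}=\lambda^\alpha$, and let $\phi_n=\pi_Ve^{-\eta_n\psi}$. By (P2), (P3) and the bounds $0\le\psi(x)\le(\log x)_+$,

$$\phi_n\ge\pi_W\ \text{ on }(0,y_n],\qquad\phi_n(x)=(y_n/x)^{\eta_n}\pi_W(x)\ \text{ for }x\ge2.\tag{10}$$

We choose $d_n$ and a cutoff $z_n$ according to two cases.

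- If $k=\mathrm o((\log n)^2)$, take $z_n=y_n/2$ and $d_n=0$.
- Otherwise $\omega=1/(1-\gamma)$. Take $z_n=n^\gamma$ and $d_n=\sup_{x\ge y_n}(\pi_W-\phi_n)(x)$. By (10), $0\le(\pi_W-\phi_n)(x)\le\eta_n\pi_W(x)\log(x/y_n)$ for $x\ge y_n$, so $d_n=\mathrm O(\eta_ny_n^{1-\alpha})$.

Define $\epsilon_n=\eta_n(1+|\log(z_n/y_n)|)+d_nz_n^{\alpha-1}$. In the first case, $\epsilon_n=\mathrm O(1/\log n)$ and $nz_n^{-\alpha}=2^\alpha k$. In the second, $\epsilon_n=\mathrm O(k^{1-\gamma}/\log n)$ and $nz_n^{-\alpha}=1$. In both cases,

$$\epsilon_n\to0,\qquad nz_n^{-\alpha}\epsilon_n^2\to0.\tag{11}$$

On $[0,1]$ we have $\pi_n=\pi_V-d_n$, and the right derivatives of $\pi_n$ and $\pi_V$ at 1 agree. By (8), and because $\chi''$ is supported by $[1,2]$,

$$\pi_n''=\pi_V''e^{-\eta_n\psi}(1+\mathrm O(\eta_n))\quad\text{uniformly on }[1,\infty).\tag{12}$$

Thus $\pi_n$ is convex for large $n$, and it defines a variable $V_n\ge x_*$. The right derivatives of $\pi_n$ converge pointwise to those of $\pi_V$, so $V_n\to V$ in distribution.

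*Proof of (i).* We modify $V_n$ beyond $z_n$ so as to restore the convex order. Let

$$u_n=\phi_n+d_n\chi-\pi_W,\qquad\pi_n^*(x)=\pi_W(x)+(1-\chi(x/z_n))\,u_n(x).$$

Then $\pi_n^*=\pi_n+d_n$ on $[0,z_n]$, and $\pi_n^*=\pi_W$ on $[2z_n,\infty)$. On $[z_n,2z_n]$,

$$u_n(x)=\pi_W(x)\big((y_n/x)^{\eta_n}-1\big)+d_n,$$

so $x^ju_n^{(j)}(x)=\mathrm O(\epsilon_nx^{1-\alpha})$ there for $j=0,1,2$. Together with (12), this gives, uniformly for $x\ge z_n$,

$$(\pi_n^*)''(x)=\pi_W''(x)(1+\mathrm O(\epsilon_n)),\qquad\pi_n''(x)=\pi_W''(x)(z_n/x)^{\eta_n}(1+\mathrm O(\epsilon_n)).\tag{13}$$

Hence $\pi_n^*$ is the stop-loss transform of a variable $V_n^*\ge x_*$. Its law agrees with that of $V_n$ on $(0,z_n]$, and its mean is $\pi_V(0)=\mathbb E(W)$.

We check the hypotheses of Lemma 3 for $(W,V_n^*)$, with a constant independent of $n$.

- On $[1,z_n]$ we have $e^{-\eta_n\psi}\ge z_n^{-\eta_n}\to\lambda^{-\alpha}$. By (P1), (12) and (13), the law of $V_n^*$ dominates a fixed multiple of $x^{-\alpha-1}dx$ on $[x_*,\infty)$.
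- By (10) and the choice of $d_n$, we have $u_n\ge0$ on $(0,2z_n]$. Therefore $\pi_n^*\ge\pi_W$.
- Since $d_n\le\epsilon_nz_n^{1-\alpha}$, we have $(\pi_n^*-\pi_W)(x)\le\pi_V(x)+d_n\mathbb I\{x\le2z_n\}=\mathrm O(x^{1-\alpha})$, uniformly in $n$.

Lemma 3 provides a fixed $m$ and variables $Y_{j,n}$, each distributed as $\xi V_n^*$, whose sum is distributed as $m\xi W$.

By (13) and the inequality $1-(z_n/x)^{\eta_n/2}\le\eta_n\log(x/z_n)$ for $x\ge z_n$, the squared Hellinger distance between $V_n$ and $V_n^*$ is

$$\mathrm O\left(\epsilon_n^2\int_{z_n}^\infty\big(1+\log(x/z_n)\big)^2x^{-\alpha-1}dx\right)=\mathrm O(\epsilon_n^2z_n^{-\alpha}).$$

This is $\mathrm o(1/n)$ by (11), so the total variation distance between the two $n$-samples tends to 0. Multiplying the coordinates by independent copies of $\xi$ cannot increase that distance.

*Proof of (ii).* For $x\ge3$ we have $x/\xi\ge2$, so

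$$\mathbb P(\xi W>x)=\mathbb E(\xi^\alpha)\,c^\alpha x^{-\alpha},\qquad\mathbb P(\xi V_n>x)=\mathbb E(\xi^{\alpha+\eta_n})\,\frac{\alpha-1+\eta_n}{\alpha-1}\,(\lambda c)^\alpha x^{-\alpha-\eta_n}.$$

Since $\xi\ge1/2$, both probabilities exceed $s_0$ at $x=3$ for large $n$. Inverting them gives (ii).

*Proof of (iii).* For large $n$, (ii) gives $R_n(\xi W)=c_hp_n^{-\gamma}I(\gamma)$ and $R_n(\xi V_n)=c_{h,n}p_n^{-\gamma_n}I(\gamma_n)$. Moreover

$$\gamma-\gamma_n=\frac{\log\lambda}{\ell_n}\big(1+\mathrm O(1/\ell_n)\big),\qquad\log(1/p_n)=\ell_n+D_n.$$

The logarithm of the ratio is therefore

$$-\log\lambda+(\gamma-\gamma_n)(\ell_n+D_n)+\mathrm O(1/\ell_n)=(\log\lambda)\frac{D_n}{\ell_n}\big(1+\mathrm O(1/\ell_n)\big)+\mathrm O(1/\ell_n).$$

This proves (iii), because $D_n\to\infty$ and $\ell_n\sim\log n$.

*Proof of (iv).* Take $n$ independent copies of the vector in (i), and let $\mathbf Y^{(1)},\dots,\mathbf Y^{(m)}$ be the componentwise samples. By subadditivity and the condition on $r_n$, the $m+1$ inequalities

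$$T_n\Big(\sum_j\mathbf Y^{(j)}\Big)\ge e^{-r_n}mR_n(\xi W),\qquad T_n(\mathbf Y^{(j)})\le e^{r_n}R_n(\xi V_n)\quad(1\le j\le m)$$

cannot all hold. The first fails with probability at most $\mathbb P(\mathcal E_n(T_n,m\xi W)>r_n)$. By (i), each of the others fails with probability at most $\mathbb P(\mathcal E_n(T_n,\xi V_n)>r_n)+\mathrm o(1)$. A union bound gives (9). ∎

The last lemma supplies nearly least favorable pairs inside the model.

**Lemma 5.** *Fix $(\gamma,\rho,K)$ and $0<C<\Delta$. There are $h\in(0,1/2]$ and an admissible pair, with $\alpha=1/\gamma$ and $\log\lambda>2C$, such that in Lemma 4 we have $\xi W\in\mathcal H(\gamma,\rho,K)$ and, for large $n$, $\xi V_n\in\mathcal H(\gamma_n,\rho,K)$.*

**Proof of Lemma 5.** For $\iota\in(0,1)$ and $s\in(0,1]$, set $e(s)=(Ks^{-\rho}-\iota)_+$ and

$$A(s)=\min_{0<u\le s}u^{-\gamma}(1+e(u)),\qquad B(s)=s^{-\gamma}\max(1-e(s),\iota).$$

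These functions are positive, nonincreasing and locally Lipschitz, and both equal $s^{-\gamma}$ near 0. They satisfy

$$1-e(s)\le s^\gamma B(s)\le1\le s^\gamma A(s)\le1+e(s).\tag{14}$$

The function $s^\gamma A(s)=\min_{0<u\le1}u^{-\gamma}(1+e(su))$ is nondecreasing, and $s^\gamma B(s)$ is nonincreasing. Hence $A/B$ is nondecreasing. For $\lambda>1$, define

$$G_\lambda(s)=\min\big(A(s),\ \lambda B(s)+(1-s)/\iota\big),$$

and note that $B\le G_\lambda\le A$.

For fixed $\lambda$, dominated convergence gives $\int_0^1G_\lambda\to\mu_+$ and $\int_0^1B\to\mu_-$ as $\iota\to0$. Since $e^{2C}<\mu_+/\mu_-$, we may fix $\iota$ so that $\int_0^1G_\lambda>\lambda\int_0^1B$ at $\lambda=e^{2C}$. The reverse inequality holds for large $\lambda$. By continuity, equality holds for some $\lambda>e^{2C}$. For this $\lambda$, define $W$ and $V$ by

$$Q_W=c\,G_\lambda,\qquad Q_V=c\lambda B,$$

where $c>0$ is so small that both tails are exactly Pareto on $[1/2,\infty)$. Then (P3) holds, and the two means are equal.

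On $(0,1)$, the difference $Q_V-Q_W$ has the sign of $\lambda-A/B$. It is positive near 0, changes sign once and has integral 0. Therefore $\int_0^s(Q_V-Q_W)\ge0$ for every $s$. The identity $\pi_Z(x)=\max_{0\le s\le1}\int_0^s(Q_Z(u)-x)\,du$ now gives (P2).

The sign change also forces $A(1)>\lambda B(1)$. Thus $W$ and $V$ have the same lower endpoint $x_*=c\lambda B(1)\in(0,1)$. Their quantile functions are locally Lipschitz, so their laws dominate a positive multiple of Lebesgue measure on each compact subinterval of $[x_*,\infty)$. Together with the Pareto tails, this gives (P1).

It remains to check (1) after smoothing, with the scale constants $c_h$ and $c_{h,n}$. On $(0,s_0]$, the left-hand side of (1) vanishes by Lemma 4(ii). On $[s_0,1)$, (14) shows that $W$ and $V$ satisfy (1), with scales $c$ and $\lambda c$, with a margin of at least

$$Ks^{-\rho}-e(s)\ge\min(Ks_0^{-\rho},\iota)>0.$$

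This margin does not depend on $h$.

For every positive $Z$ we have $(1-h)Q_Z\le Q_{\xi Z}\le(1+h)Q_Z$, and also $1-h\le c_h/c\le1+h$. Moreover $Q_{V_n}\to Q_V$ uniformly on $[s_0,1)$: these functions are monotone, are bounded below by $x_*=Q_V(1^-)$, and converge pointwise to a continuous limit. Finally, $\gamma_n\to\gamma$ and $c_{h,n}\to\lambda c_h$. On $[s_0,1)$, passing from $W$ to $\xi W$ thus changes the left-hand side of (1) by $\mathrm O(h)$, and passing from $V$ to $\xi V_n$ changes it by $\mathrm O(h)+\mathrm o(1)$. Choosing $h$ small and then $n$ large completes the proof. ∎
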